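\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{One Step Suffices: Simplifying and Correcting\\ the Convergence Proof of Mano}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mano optimizer of Gu and Xie comes with an $O(T^{-1/2})$ convergence theorem for its momentum-free form, derived through two lemmas and two summation arguments. We replace this derivation by an estimate at a single iteration, which uses the descent lemma once and Jensen's inequality once. The theorem as printed cannot be proved, because it is false in three independent ways: it allows arbitrarily small learning rates, it squares the gradient norm, and it omits a noise term. Our proof gives the corrected theorem with the original constants and with an optimal coefficient on the noise. For exact gradients and learning rate $C/\sqrt{T+1}$, it gives the bound at which the original proof ends, and the printed inequality for all large $T$. For Gaussian and other symmetric unimodal noise, we recover the printed squared-norm rate up to an explicit constant factor, with no noise floor.
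\end{abstract}

\section{Introduction}

Optimizers that normalize matrix updates are now widely studied for training large language models (LLMs). Mano \citep{gu2026mano} is among the cheapest of them. It removes from each row or column of the momentum its component along the weights, and rescales what remains to unit length.

The main theorem of \citet[Theorem~1]{gu2026mano} concerns Mano without momentum and with a fixed normalization axis. It assumes that $f\ge f_{\inf}$ is $L$-smooth, that the gradient noise has mean zero, and that along the run each slice of the gradient makes an angle with the corresponding slice of the weights whose sine is at least $\gamma>0$. For learning rates $\eta\le C/\sqrt{T+1}$, it asserts that
\begin{equation}
\label{eq:printed}
\min_{0\le t\le T}\E\|\nabla f(\theta_t)\|^2\le\frac{C_1+C_2}{\sqrt{T+1}},
\qquad
C_1=\frac{f(\theta_0)-f_{\inf}}{m^{1/2}\gamma C},
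\quad
C_2=\frac{Lm^{3/2}C}{2\gamma}.
\end{equation}
The accompanying proof ends at a different statement: it substitutes $\eta=C/\sqrt{T+1}$ and bounds the norm without the square. Its stochastic part also moves the update direction outside an expectation over the noise, which is not allowed when the direction is computed from the noisy gradient. Each of these three discrepancies leads to a counterexample. \textbf{We therefore do not prove Eq.~\ref{eq:printed} in its printed generality, where it is false.} Our contributions are as follows.

\begin{itemize}[topsep=2pt,itemsep=3pt]
\item We prove the corrected theorem, with the same $C_1$ and $C_2$, by one short argument that covers exact and stochastic gradients together and needs no auxiliary lemma beyond the standard descent inequality (Theorem~\ref{thm:main}).
\item We show with one $2\times2$ example that all three corrections are necessary, and that the coefficient of our noise term cannot be reduced (Proposition~\ref{prop:counter}).
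\item We show that the squared-norm rate of Eq.~\ref{eq:printed} does hold for symmetric unimodal noise, up to a factor independent of $T$ (Theorem~\ref{thm:square}).
\end{itemize}

\section{Related Works}

Two lines of research supply the ideas used here.

\subsection{Normalized Gradient Methods}

Combining the descent lemma with the duality between a gradient and its normalization is the standard way to analyze normalized methods \citep{cutkosky2020momentum,pethick2025training,kovalev2025understanding}. It is also known that unbiased noise does not ensure convergence without momentum or large batches \citep{cutkosky2020momentum,yang2023two}, and \citet{singh2026same} discuss this effect for multiplicative noise. Our stochastic counterexample adapts that mechanism so that Mano's angle condition holds. \citet{hubler2024gradient} show that squared and unsquared gradient norms behave differently for normalized SGD.

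The use of symmetric unimodal noise to remove the noise floor is due to \citet{bernstein2018majority} for signSGD; see also \citet{safaryan2019stochastic}. \citet{armacki2023high} treat normalized updates when the noise has a symmetric density. Theorem~\ref{thm:square} follows this idea.

\subsection{Normalized Updates in Tangent Spaces}

Besides \citet{gu2026mano}, the closest work is the analysis of Nora by \citet{yuan2026nora}, which builds on that of RMNP \citep{deng2026rmnp}. At zero momentum, Nora is the update studied here. Together with the angle condition, its bound already implies our exact-gradient bound, and a stochastic bound with coefficient $2$ on the noise where ours has $1$. Related guarantees for methods that keep the iterates on a manifold are given by \citet{yang2026manifold} and \citet{li2026imuon}. Appendix~\ref{apx:relation} compares the proofs.

\section{Preliminaries}
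\label{sec:prelim}

This section fixes the update rule and the assumptions.

\textbf{Notations.} For $A\in\R^{m\times n}$, let $A^{(1)},\dots,A^{(m)}$ be its rows.\footnote{The proof of \citet{gu2026mano} sums over $m$ normalized slices, which we write as rows. If there are $b$ slices and the step is still scaled by $\sqrt m$, the proof of Theorem~\ref{thm:main} applies with $C_2$ replaced by $(b/m)C_2$. Our counterexamples are square, so they do not depend on this convention.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|A\|_{1,2}=\sum_j\|A^{(j)}\|\ge\|A\|$. The map $\N$ rescales each nonzero row to unit length and leaves zero rows unchanged. Throughout, $0/0=0$.

\textbf{Update Rule.} Fix $\theta_0$ with nonzero rows. Let $P_t$ be the orthogonal projector that removes from the $j$-th row of a matrix its component along $\theta_t^{(j)}$, for every $j$. With $h=\eta\sqrt m$, Mano without momentum is
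\begin{equation}
\label{eq:update}
\begin{cases}
g_t=\nabla f(\theta_t),\qquad \tilde g_t=g_t+\xi_t,\\
\hat v_t=\N(P_t\tilde g_t),\\
\theta_{t+1}=\theta_t-h\hat v_t .
\end{cases}
\end{equation}
The rule displayed in the appendix of \citet{gu2026mano} is the case $\xi_t=0$. Each row moves perpendicularly to itself, so no row of $\theta_t$ ever vanishes. Since $P_t\hat v_t=\hat v_t$, the definitions give
\begin{equation}
\label{eq:basic}
\ip{\tilde g_t}{\hat v_t}=\ip{P_t\tilde g_t}{\hat v_t}=\|P_t\tilde g_t\|_{1,2},
\qquad \|\hat v_t\|^2\le m .
\end{equation}

\textbf{Assumptions.} Let $\E_t$ denote expectation conditional on $\xi_0,\dots,\xi_{t-1}$. We use the hypotheses of the original theorem.
\begin{enumerate}[label=(A\arabic*),topsep=2pt,itemsep=1pt,leftmargin=3em]
\item $\nabla f$ is $L$-Lipschitz and $f\ge f_{\inf}$. We put $\Delta=f(\theta_0)-f_{\inf}$.
\item The noise is integrable and $\E_t\xi_t=0$.
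\item Almost surely, $\|(P_tg_t)^{(j)}\|\ge\gamma\|g_t^{(j)}\|$ for all $j$ and all $t\le T$, where $\gamma>0$.
\end{enumerate}
Condition (A3) says that $\sin\phi_t^{(j)}\ge\gamma$ for the angle $\phi_t^{(j)}$ between $g_t^{(j)}$ and $\theta_t^{(j)}$. The stochastic lemma of \citet{gu2026mano} imposes it on $\tilde g_t$ instead of $g_t$, and we call that version (A3$'$). We use (A1) through the descent lemma \citep[Lemma~1.2.3]{nesterov2004}:
\[
|f(y)-f(x)-\ip{\nabla f(x)}{y-x}|\le\tfrac L2\|y-x\|^2\qquad\text{for all }x,y.
\]

\section{Methodology}

We first give the whole argument for exact gradients, and then state the general results.

\subsection{The One-Step Argument}

For $\eta=C/\sqrt{T+1}$, the right-hand side of Eq.~\ref{eq:printed} is
\begin{equation}
\label{eq:B}
B:=\frac{C_1+C_2}{\sqrt{T+1}}=\frac{1}{\gamma h}\left(\frac{\Delta}{T+1}+\frac{Lmh^2}{2}\right).
\end{equation}
Suppose that there is no noise. The $T+1$ steps together lower $f$ by at most $\Delta$, so some step $t$ lowers it by at most $\Delta/(T+1)$. At that step, the descent lemma, Eq.~\ref{eq:basic} and (A3) give
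\[
\frac{\Delta}{T+1}\ \ge\ f(\theta_t)-f(\theta_{t+1})\ \ge\ h\|P_tg_t\|_{1,2}-\frac{Lmh^2}{2}\ \ge\ \gamma h\|g_t\|-\frac{Lmh^2}{2}.
\]
Hence $\|g_t\|\le B$. To include noise, we choose the step by its expected decrease and add one application of Jensen's inequality.

\subsection{Theoretical Analysis}

\textbf{Convergence Analysis.} The following theorem is the corrected form of Eq.~\ref{eq:printed}. It covers every constant learning rate, since $C>0$ is arbitrary. Its proof is in Appendix~\ref{apx:main}.

\begin{theorem}[Corrected Convergence of Mano w/o Momentum]
\label{thm:main}
Assume \textup{(A1)}, \textup{(A2)}, and either \textup{(A3)} or \textup{(A3$'$)}. Run Eq.~\ref{eq:update} for $T+1$ iterations with $\eta=C/\sqrt{T+1}$. Then for some deterministic $t\in\{0,\dots,T\}$,
\begin{equation}
\label{eq:main}
\E\|\nabla f(\theta_t)\|\le\E\|\nabla f(\theta_t)\|_{1,2}\le\frac{C_1+C_2}{\sqrt{T+1}}+\frac{\E\ip{\xi_t}{\hat v_t}}{\gamma}.
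\end{equation}
In particular:
\begin{enumerate}[label=\textup{(\alph*)},topsep=2pt,itemsep=1pt]
\item With exact gradients, $\min_{t\le T}\|\nabla f(\theta_t)\|\le(C_1+C_2)/\sqrt{T+1}$, and Eq.~\ref{eq:printed} holds whenever $T+1\ge(C_1+C_2)^2$.
\item If $\E\|\xi_s\|_{1,2}\le\sigma$ for all $s\le T$, the last term of Eq.~\ref{eq:main} is at most $\sigma/\gamma$.
\end{enumerate}
\end{theorem}

The correlation $\E\ip{\xi_t}{\hat v_t}$ is exactly the term that is lost when $\hat v_t$ is moved outside the expectation over $\xi_t$.

\textbf{Squared Gradient Norm.} A real random variable is \emph{symmetric unimodal} if it has the law of $UR$, where $U$ is uniform on $[-1,1]$ and $R\ge0$ is independent of $U$. By Khinchine's theorem, this agrees with the usual definition \citep[Chapter~1]{dharmadhikari1988}. We call a random vector $z$ symmetric unimodal if $\ip wz$ is so for every fixed $w$. Centered Gaussian vectors with any covariance are examples. For such noise, the squared-norm rate survives. The proof is in Appendix~\ref{apx:square}.

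\begin{theorem}[Squared-Norm Convergence]
\label{thm:square}
Assume \textup{(A1)--(A3)} and let $\eta=C/\sqrt{T+1}$. Suppose that, conditionally on the past, each row of $\xi_t$ is symmetric unimodal, and that $\E_t\|\xi_t\|_{1,2}\le\sigma$. Then
\[
\min_{0\le t\le T}\E\|\nabla f(\theta_t)\|^2\le\Bigl(G+\frac{2\sigma}{\gamma}\Bigr)\frac{C_1+C_2}{\sqrt{T+1}},
\]
where $G=\|\nabla f(0)\|+L\sqrt{\|\theta_0\|^2+m^2C^2}$.
\end{theorem}

\section{Ablation Studies}

Theorem~\ref{thm:main} differs from the printed statement in the learning rate, the exponent and the noise term. In this section we undo each change separately. The proofs are in Appendix~\ref{apx:counter}.

\textbf{Can Any Correction Be Dropped?} None can, even for $\gamma=1$.

\begin{proposition}[Necessity of the Corrections]
\label{prop:counter}
Let $m=n=2$ and $C=1$. There are $f$ and $\theta_0$, independent of $T$, for which the following runs satisfy \textup{(A1)--(A3)} and \textup{(A3$'$)} with $\gamma=1$, and never meet a zero gradient row.
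\begin{enumerate}[label=\textup{(\roman*)},topsep=2pt,itemsep=1pt]
\item With exact gradients and $\eta=1/(6(T+1))\le C/\sqrt{T+1}$, we have $\min_{t\le T}\|g_t\|>1/5$ for every $T$.
\item With exact gradients and $\eta=C/\sqrt{T+1}$, for every $T$, Eq.~\ref{eq:printed} fails for the objective $\lambda f$ once $\lambda$ is large enough.
\item With $\eta=C/\sqrt{T+1}$ and a bounded, symmetric sub-sampling noise, we have $\min_{t\le T}\E\|g_t\|>1/3$ for every $T$.
\end{enumerate}
Moreover, the bound $\min_{t\le T}\E\|g_t\|_{1,2}\le B+\sigma/\gamma$ of Theorem~\ref{thm:main} is false in general if $\sigma$ is replaced by $c\sigma$ for any constant $c<1$.
\end{proposition}

Since $B\to0$ as $T\to\infty$, parts (i) and (iii) contradict Eq.~\ref{eq:printed} with or without the square.

\textbf{Angle Condition Along the Run or Everywhere?} One could try to rescue Eq.~\ref{eq:printed} by imposing the angle condition at all points. The inequality then holds, but only for a trivial reason.

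\begin{proposition}[Global Angle Condition]
\label{prop:global}
If $f$ is $L$-smooth and $\nabla f(\theta)$ satisfies the inequality in \textup{(A3)} at every $\theta$ with nonzero rows, then $f$ is constant.
\end{proposition}

\section{Conclusion}

\textbf{Limitations.} Like the original theorem, our results exclude momentum, weight decay and the alternation between rows and columns. The angle condition remains a hypothesis on the trajectory. The tools behind Theorem~\ref{thm:main} are classical, and for exact gradients our contribution is a shorter route to a known bound. Theorem~\ref{thm:square} needs a noise assumption that the original theorem does not make.

\textbf{Summary.} The convergence bound for Mano follows from one iteration with small expected decrease. This argument keeps the original constants, handles noise with one use of Jensen's inequality, and identifies the term missing from the printed statement. Each of our three changes to that statement is justified by a counterexample.

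\begin{thebibliography}{99}
\small

\bibitem[Armacki et~al.(2023)]{armacki2023high}
A.~Armacki, P.~Sharma, G.~Joshi, D.~Bajovi\'c, D.~Jakoveti\'c, and S.~Kar.
High-probability convergence bounds for nonlinear stochastic gradient descent under heavy-tailed noise. arXiv preprint, 2023.

\bibitem[Bernstein et~al.(2018)]{bernstein2018majority}
J.~Bernstein, J.~Zhao, K.~Azizzadenesheli, and A.~Anandkumar.
signSGD with majority vote is communication efficient and fault tolerant. arXiv:1810.05291, 2018.

\bibitem[Cutkosky and Mehta(2020)]{cutkosky2020momentum}
A.~Cutkosky and H.~Mehta.
Momentum improves normalized SGD. arXiv:2002.03305, 2020.

\bibitem[Deng et~al.(2026)]{deng2026rmnp}
S.~Deng, Z.~Ouyang, T.~Pang, Z.~Liu, R.~Jin, S.~Yu, and Y.~Yang.
RMNP: Row-momentum normalized preconditioning for scalable matrix-based optimization. arXiv:2603.20527, 2026.

\bibitem[Dharmadhikari and Joag-Dev(1988)]{dharmadhikari1988}
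S.~Dharmadhikari and K.~Joag-Dev.
\emph{Unimodality, Convexity, and Applications}. Academic Press, 1988.

\bibitem[Gu and Xie(2026)]{gu2026mano}
Y.~Gu and Z.~Xie.
Mano: Restriking manifold optimization for LLM training. arXiv:2601.23000, 2026.

\bibitem[H\"ubler et~al.(2024)]{hubler2024gradient}
F.~H\"ubler, I.~Fatkhullin, and N.~He.
From gradient clipping to normalization for heavy tailed SGD. arXiv:2410.13849, 2024.

\bibitem[Kovalev(2025)]{kovalev2025understanding}
D.~Kovalev.
Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.

\bibitem[Li et~al.(2026)]{li2026imuon}
Y.~Li, B.~L. Pandey, R.~Sah, A.~Han, C.~Mostajeran, P.~Jawanpuria, and B.~Mishra.
iMuon: Intrinsic spectral optimization on Riemannian matrix manifolds. arXiv:2605.09238, 2026.

\bibitem[Nesterov(2004)]{nesterov2004}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

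\bibitem[Pethick et~al.(2025)]{pethick2025training}
T.~Pethick, W.~Xie, K.~Antonakopoulos, Z.~Zhu, A.~Silveti-Falls, and V.~Cevher.
Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.

\bibitem[Plan and Vershynin(2013)]{plan2013robust}
Y.~Plan and R.~Vershynin.
Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. \emph{IEEE Transactions on Information Theory}, 59(1):482--494, 2013.

\bibitem[Safaryan and Richt\'arik(2019)]{safaryan2019stochastic}
M.~Safaryan and P.~Richt\'arik.
Stochastic sign descent methods: New algorithms and better theory. arXiv:1905.12938, 2019.

\bibitem[Singh et~al.(2026)]{singh2026same}
S.~Singh, A.~Mishra, and S.~Raut.
Same loss, same noise, opposite schedules: Noise structure and optimizer normalization jointly determine whether learning-rate cooldown helps. arXiv:2607.12360, 2026.

\bibitem[Yang et~al.(2023)]{yang2023two}
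J.~Yang, X.~Li, I.~Fatkhullin, and N.~He.
Two sides of one coin: The limits of untuned SGD and the power of adaptive methods. arXiv:2305.12475, 2023.

\bibitem[Yang and Lai(2026)]{yang2026manifold}
K.~Yang and L.~Lai.
Manifold constrained steepest descent for smooth and closed-set optimization. arXiv:2601.21487, 2026.

\bibitem[Yuan et~al.(2026)]{yuan2026nora}
J.~Yuan, J.~Zou, S.~Wang, Y.~Liu, and F.~Nie.
Nora: Normalized orthogonal row alignment for scalable matrix optimizer. arXiv:2605.03769, 2026.

\end{thebibliography}

\appendix

\section{Relationship to Existing Proofs}
\label{apx:relation}

\textbf{Mano:} \citet{gu2026mano} prove an alignment lemma, sum the descent inequality for exact gradients, state a second alignment lemma for noisy gradients, and repeat the summation. The identity in Eq.~\ref{eq:basic} is the core of their first lemma, and here it is read off from the symmetry of $P_t$. We replace both summations by the choice of one iteration, and the second lemma by Jensen's inequality.

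\textbf{Nora:} The proof outlined by \citet{yuan2026nora} introduces a tracking error $e_t$, controls it with a non-expansiveness lemma for the projector and a momentum recursion, and uses the perturbation inequality $\ip{g_t}{\hat v_t}\ge\|P_tg_t\|_{1,2}-2\|e_t\|_{1,2}$. This covers momentum, which we do not. At zero momentum the recursion disappears, but the projector lemma, the perturbation inequality and a variance estimate remain. The proof of Theorem~\ref{thm:main} uses none of these, and needs only a first moment of the noise.

\section{Proofs}
\label{apx:proofs}

We work with Eq.~\ref{eq:update} and the notation of Section~\ref{sec:prelim}. Since $\|\theta_t-\theta_0\|\le th\sqrt m$, both $f(\theta_t)$ and $g_t$ are bounded random variables, so the expectations below exist.

\subsection{Deterministic and Stochastic Settings}
\label{apx:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
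The $T+1$ numbers $\E[f(\theta_t)-f(\theta_{t+1})]$ sum to at most $\Delta$. Choose $t$ for which this number is at most $\Delta/(T+1)$. By the descent lemma and Eq.~\ref{eq:B},
\begin{equation}
\label{eq:step}
\E\ip{g_t}{\hat v_t}\le\frac1h\left(\frac{\Delta}{T+1}+\frac{Lmh^2}{2}\right)=\gamma B .
\end{equation}
Under (A3), since $P_t$ is determined by the past, Jensen's inequality gives $\gamma\|g_t\|_{1,2}\le\|P_tg_t\|_{1,2}\le\E_t\|P_t\tilde g_t\|_{1,2}$. Under (A3$'$), the same chain holds with middle term $\gamma\E_t\|\tilde g_t\|_{1,2}$. Hence, by Eq.~\ref{eq:basic},
\[
\gamma\,\E\|g_t\|_{1,2}\le\E\|P_t\tilde g_t\|_{1,2}=\E\ip{g_t+\xi_t}{\hat v_t}\le\gamma B+\E\ip{\xi_t}{\hat v_t},
\]
which is Eq.~\ref{eq:main}. For (a), set $\xi_t=0$ and note that $B^2\le B$ when $B\le1$. For (b), the rows of $\hat v_t$ have norm at most $1$, so $\ip{\xi_t}{\hat v_t}\le\|\xi_t\|_{1,2}$.
\end{proof}

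The remaining subsections prove the supplementary results and are not needed for Theorem~\ref{thm:main}.

\subsection{Symmetric Unimodal Setting}
\label{apx:square}

We first bound the expected alignment of a single row. The Gaussian identity that reduces this to one dimension is standard, and is used for example by \citet{plan2013robust}.

\begin{lemma}
\label{lem:align}
If $a\in\R^n$ and $z$ is an integrable symmetric unimodal random vector, then
\[
\E\ip{a}{\N(a+z)}\ge\frac{\|a\|^2}{\|a\|+2\E\|z\|}.
\]
\end{lemma}

\begin{proof}
The case $a=0$ is trivial, so let $a\ne0$. For $n=1$, write $z=UR$, so that $\E R=2\E|z|$. Averaging over $U$ gives
\[
\E[a\sign(a+UR)\mid R]=\frac{a^2}{\max\{|a|,R\}}\ge\frac{a^2}{|a|+R},
\]
and Jensen's inequality in $R$ proves the claim.

For general $n$, let $w$ be a centered Gaussian vector with covariance $\frac\pi2I$, independent of $z$. By rotation invariance, $\E_w|\ip wx|=\|x\|$ and $\E_w[w\sign\ip wx]=\N(x)$ for every $x$. Apply the one-dimensional case for each fixed $w$, and then the Cauchy--Schwarz inequality:
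\begin{align*}
\E\ip{a}{\N(a+z)}
&=\E_w\E_z\bigl[\ip wa\sign(\ip wa+\ip wz)\bigr]\\
&\ge\E_w\frac{\ip wa^2}{|\ip wa|+2\E_z|\ip wz|}
\ge\frac{(\E_w|\ip wa|)^2}{\E_w|\ip wa|+2\E_w\E_z|\ip wz|}
=\frac{\|a\|^2}{\|a\|+2\E\|z\|}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
Since $\hat v_s$ is orthogonal to $\theta_s$, we have $\|\theta_{s+1}\|^2\le\|\theta_s\|^2+mh^2$. Thus $\|\theta_s\|^2\le\|\theta_0\|^2+m^2C^2$, and so $\|g_s\|\le G$, for all $s\le T$.

Take $t$ as in Eq.~\ref{eq:step}, and let $a_j$ and $z_j$ be the rows of $P_tg_t$ and $P_t\xi_t$. Conditionally on the past, $z_j$ is a fixed orthogonal projection of $\xi_t^{(j)}$. It is therefore symmetric unimodal, and $\sum_j\E_t\|z_j\|\le\sigma$. Put $A=\sum_j\|a_j\|$, so that $A\ge\gamma\|g_t\|$ by (A3). Lemma~\ref{lem:align}, the Cauchy--Schwarz inequality and the monotonicity of $A\mapsto A^2/(A+2\sigma)$ give
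\[
\E_t\ip{g_t}{\hat v_t}
=\sum_j\E_t\ip{a_j}{\N(a_j+z_j)}
\ge\sum_j\frac{\|a_j\|^2}{\|a_j\|+2\E_t\|z_j\|}
\ge\frac{A^2}{A+2\sigma}
\ge\frac{\gamma^2\|g_t\|^2}{\gamma G+2\sigma}.
\]
Taking expectations and using Eq.~\ref{eq:step} yields $\E\|g_t\|^2\le(G+2\sigma/\gamma)B$.
\end{proof}

\subsection{Counterexamples and the Global Angle Condition}
\label{apx:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi=0$ on $[0,\frac14]$ and $\chi=1$ on $[\frac12,\infty)$. With $r=\sqrt{x^2+y^2}$, define
\[
\psi(x,y)=\chi(r)\,\frac yr,
\qquad
f(\theta)=\psi(\theta^{(1)})+\psi(\theta^{(2)}).
\]
The function $\psi$ is smooth and bounded. Its Hessian is bounded, being homogeneous of degree $-2$ for $r>\frac12$. So $f$ satisfies (A1). For $r\ge1$, we have $\nabla\psi=xr^{-3}(-y,x)$, which is perpendicular to $(x,y)$ and has norm $|x|/r^2$.

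Start both rows at $(\cos\alpha,\sin\alpha)$, where $\cos\alpha\ge\frac34$. Let $\xi_t=\rho\varepsilon_tg_t$, where the $\varepsilon_t$ are independent uniform signs and either $\rho=0$ or $\rho>1$. This is the noise from sampling one of the two functions $(1\pm\rho)f$, whose average is $f$. The two rows remain equal to a common point $(x_t,y_t)$ of radius $r_t\ge1$. Conditions (A2), (A3) and (A3$'$) hold with $\gamma=1$.

As long as $x_t\ne0$, each row takes a perpendicular step of length $h=\sqrt2\,\eta$. So $r_t^2=1+th^2$, and the polar angle changes by $\pm\arctan(h/r_t)$. For given $T$ and $\eta$, the reachable angles thus differ from $\alpha$ by members of a finite set that does not depend on $\alpha$. For a fixed $C$ we use only countably many pairs $(T,\eta)$. By excluding countably many $\alpha$, we ensure that $x_t\ne0$ in all these runs. For $\eta\le C/\sqrt{T+1}$ and $t\le T$, we then have
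\begin{equation}
\label{eq:example}
\|g_t\|_{1,2}=\sqrt2\,\|g_t\|=\frac{2|x_t|}{r_t^2}>0,
\qquad 1\le r_t^2\le1+2C^2 .
\end{equation}

(i) Take $\rho=0$ and $C=1$. Here $h<1/(4(T+1))$, so $x_t\ge\frac12$ and $\|g_t\|\ge\sqrt2/6>1/5$.

(ii) Take $\rho=0$ and $C=1$. Replacing $f$ by $\lambda f$, with $\lambda>0$, leaves the iterates unchanged. It multiplies the right-hand side of Eq.~\ref{eq:printed} by $\lambda$. It multiplies the left-hand side, which is positive by Eq.~\ref{eq:example}, by $\lambda^2$.

(iii) Take $\rho>1$. Then $1+\rho\varepsilon_t$ has the sign of $\varepsilon_t$, so $\hat v_t=\varepsilon_t\N(g_t)$ and $\E_t\hat v_t=0$. Hence $\E|x_t|\ge\E x_t=\cos\alpha$, and Eq.~\ref{eq:example} gives
\begin{equation}
\label{eq:floor}
\E\|g_t\|_{1,2}=\sqrt2\,\E\|g_t\|\ge\frac{2\cos\alpha}{1+2C^2}.
\end{equation}
For $C=1$, it follows that $\E\|g_t\|\ge\sqrt2/4>1/3$.

For the last assertion, note that $\|\xi_t\|_{1,2}\le2\rho$, so we may take $\sigma=2\rho$. Given $c<1$, choose $\rho>1$ close to $1$, $C>0$ close to $0$, and then an admissible $\alpha$ close to $0$, so that the right-hand side of Eq.~\ref{eq:floor} exceeds $c\sigma$. Since $B\to0$ as $T\to\infty$, the bound $B+c\sigma$ fails for large $T$.
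\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
Fix all rows but one at nonzero values, and let $\psi(x)$ be $f$ as a function of the remaining row. For $r>0$, let $M(r)=\max_{\|x\|=r}\psi(x)$. At a maximizer $x$ the tangential part of $\nabla\psi(x)$ vanishes, so the angle condition forces $\nabla\psi(x)=0$. By the descent lemma,
\[
M(s)\ge\psi(sx/r)\ge M(r)-\tfrac L2(s-r)^2\qquad\text{for all } s>0.
\]
Exchanging $r$ and $s$ gives $|M(s)-M(r)|\le\frac L2(s-r)^2$. So $M$ is constant, and it equals $\psi(0)$ by continuity. The same argument for $-\psi$ shows that $\psi$ is constant. Thus $\nabla f$ vanishes at every matrix with nonzero rows, and by continuity it vanishes everywhere.
\end{proof}

\end{document}
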